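# Distributionally Robust Multimodal Learning with an Unknown Copula: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Ma model distribution shift across $K$ modalities by letting each marginal move in a $\chi^2$ ball while the copula stays fixed. They place the error of estimating a surrogate for the worst-case risk between orders $N^{-1}$ and $N^{-1/2}$. We determine how well the worst-case risk itself can be estimated. If the unknown copula density and conditional loss are $s$-Hölder with $s\ge 1/2$, the minimax error is, up to logarithms,

$$N^{-\min\left\{\frac{s}{2s+1},\ \frac{4s}{4s+K+1}\right\}}.$$

The root-$N$ rate is therefore never attainable. For $K\le 4s+3$, the rate is that of one-dimensional regression. For larger $K$, certifying against all admissible shifts is as hard as evaluating one prescribed shift with one more modality. The lower bound hides a monotone alignment between the copula and the loss. The upper bound uses a truncated third-order estimator.

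## 1 Introduction

A multimodal predictor may be deployed after the distribution of each modality has changed. Yang and Ma [1] propose a structured model for this situation: every modality has its own $\chi^2$ budget, and the copula of the modalities is preserved. A user of this model needs to estimate the largest risk it permits. The copula, although stable, is unknown and must be learned from the same sample as the loss.

Earlier work does not determine the difficulty of this task. The bounds in [1] concern a mean-plus-standard-deviation surrogate derived from one joint $\chi^2$ ball. For joint balls on covariates and labels, sharp rates were already known [2]. Duchi, Hashimoto and Namkoong [3] hold the conditional law of the label fixed. They obtain a guarantee of order $N^{-1/(K+1)}$ for a joint $\chi^2$ ball on $K$ covariates with Lipschitz conditional loss, and show that dependence on dimension is unavoidable in their setting. Gao and Kleywegt [4] constrain dependence through Wasserstein distances. The closest rate to ours is $N^{-\min\{1/2,\,4s/(4s+K)\}}$, which governs a single smooth integral functional [5–8]. The shared-copula risk is a supremum of such functionals over an infinite-dimensional family.

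Our contribution is a lower bound for this risk and an estimator matching it up to logarithms. We borrow higher-order corrections and truncation across resolutions from [6, 8]. We borrow unpredictable paths from [9, 10], and their use in detection lower bounds from [11]. Second moments over hidden matchings appear in work on correlation testing, such as [12]. The new step is to encode an unpredictable *increasing* matching as an admissible shift of one modality. This produces the extra dimension.

Section 2 defines the problem and gives two benchmarks. Section 3 states the bounds, Section 4 tabulates their exponents, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Framework for Estimating the Shared-Copula Risk

### 2.1 Problem Setup and Formulation

Fix a predictor $f\circ g$ with scalar embeddings $Z=(Z^{(1)},\dots,Z^{(K)})$, where $K\ge2$, and loss $L=\ell(f(Z),Y)\in[0,1]$. We observe $N$ independent copies of $(Z,L)\sim P$. The marginal distribution functions $F_k$ of $Z$ are continuous and unknown. Let $U=(F_k(Z^{(k)}))_{k\le K}$ be the vector of ranks. Write $c$ for its density, which is the copula density, and put $m(u)=\mathbb E[L\mid U=u]$.

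**Assumption 1 (Shared copula).** A shifted law $Q$ has the same copula for $Z$ and the same conditional law of $L$ given $Z$ as $P$. Its marginals satisfy $D_{\chi^2}(Q^{(k)}\|P^{(k)})\le\rho_k$, for fixed $\rho_k>0$.

This is the model of [1, Assumptions 1–2], stated for the embeddings.

**Assumption 2 (Smoothness).** We have $c\ge1/2$ and $\|c\|_{C^s},\|m\|_{C^s}\le H$, for fixed $s>0$ and $H\ge2$.

Here $C^s$ is the usual Hölder space on $[0,1]^K$, with $s=1$ meaning Lipschitz. Let $\mathcal P_s$ be the resulting class of laws.

In rank coordinates, a shifted marginal has a density $w_k$ on $[0,1]$ with $\int w_k^2\le1+\rho_k$. Let $T_k$ be its quantile function. Put $w(x)=\prod_kw_k(x_k)$, and let $\mathcal T$ be the set of all resulting coordinatewise maps $T=(T_1,\dots,T_K)$. By Sklar's theorem, the shifted vector is distributed as $TU$ in these coordinates. Hence the worst-case risk is

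$$R(P)=\sup_{T\in\mathcal T}B_T(m,c),\qquad B_T(\varphi,\psi)=\int_{[0,1]^K}\varphi(Tu)\,\psi(u)\,du.$$

We study

$$\mathfrak M_N=\inf_{\hat R}\sup_{P\in\mathcal P_s}\mathbb E|\hat R-R(P)|.$$

Throughout, constants $C$ depend only on $K,s,H,\rho$, and $N$ is sufficiently large in terms of these parameters.

### 2.2 Why Does an Unknown Copula Matter?

Let $G$ apply the distribution functions of the $w_k$ coordinatewise. The joint likelihood ratio of the shift is $w(x)\,c(Gx)/c(x)$. The radius used in [1] is computed from the factor $w$ alone. The other factor moves the fine structure of the copula to new locations, where it may line up with the fine structure of the loss. Two benchmarks isolate this effect.

**Proposition 1 (Benchmarks).** *Suppose the marginals are known. The following hold up to logarithmic factors.*

1. *If the estimator is also given $c$, the minimax error for $R$ is $N^{-s/(2s+1)}$ for every $K\ge2$.*
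2. *If $c$ is unknown and one $T\in\mathcal T$ is prescribed, then $B_T(m,c)$ can be estimated with error $N^{-\min\{1/2,\,4s/(4s+K)\}}$. This is optimal for some $T$.*

The second rate is the classical one of [7, 8]. We record it only for comparison.

## 3 Copula-Aware Worst-Case Risk

Let $\mathcal V_{J,d}$ consist of the functions that are polynomials of degree at most $d$ in each variable on every cube of the grid of side $1/J$. Grid intervals are half-open, except that the last contains $1$. Although there are $J^K$ cubes, the shifts have only about $J$ degrees of freedom at this resolution.

**Lemma 1 (Net of shifts).** *Fix $d$. For every $J$ there is $\mathcal T_J\subset\mathcal T$ with $\log|\mathcal T_J|\le C_dJ\log N$ such that each $T\in\mathcal T$ has a representative $T'\in\mathcal T_J$ satisfying*

$$|B_T(\varphi,\psi)-B_{T'}(\varphi,\psi)|\le N^{-1}\|\varphi\|_\infty\|\psi\|_\infty\qquad\text{for all }\varphi,\psi\in\mathcal V_{J,d}.$$

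The next lemma lets an adversary use those degrees of freedom. It is a version of the Häggström–Mossel construction [10], and we include a proof for completeness.

**Lemma 2 (Unpredictable increasing map).** *For $q\ge2$ there are a random strictly increasing map $\pi:\{0,\dots,q-1\}\to\{q,\dots,3q-1\}$ and a number $\Gamma\le C\log^2q$ such that, for every fixed map $\pi'$ and every $0\le y\le1/(4\Gamma)$,*

$$\mathbb E\,(1+y)^{\#\{i:\ \pi(i)=\pi'(i)\}}\le2.$$

Define

$$\gamma=\min\left\{\frac{s}{2s+1},\ \frac{4s}{4s+K+1}\right\}.$$

**Theorem 1 (Estimation upper bound).** *If $s\ge1/2$, then $\mathfrak M_N\le CN^{-\gamma}\log^4N$. The same holds for every $s>0$ if $K\ge7$ or the marginals are known.*

**Theorem 2 (Risk lower bound).** *For every $s>0$, even with known uniform marginals and a binary loss,*

$$\mathfrak M_N\ge C^{-1}\Delta_N,\qquad \Delta_N=\max\left\{N^{-\frac{s}{2s+1}},\ (N\log N)^{-\frac{4s}{4s+K+1}}\right\}.$$

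The second term dominates when $K>4s+3$, and its proof shifts only one modality. We fill one region of the cube with small random bumps of $c$ and another with small random bumps of $m$. Under one hypothesis the two patterns are independent. Under the other, an admissible shift carries the first pattern onto part of the second. Each pattern separately has the same law under both hypotheses, so only their alignment matters, and the data cannot detect it.

These constructions also limit the uses of a robust risk in deployment.

**Corollary 1 (Certification and selection).**

1. *Any upper confidence bound for $R$ with coverage at least $0.9$ throughout $\mathcal P_s$ exceeds $R(P)$ by at least $\Delta_N/C$, with probability at least $1/3$, for some $P\in\mathcal P_s$.*
2. *For each $N$ there is a competitor with known constant loss such that any rule choosing between it and $f\circ g$ has expected excess robust risk at least $\Delta_N/C$ for some $P\in\mathcal P_s$.*
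3. *Without the smoothness bound on $m$, the minimax error stays bounded away from zero, even for independent modalities.*

There is no conflict with the root-$N$ bound in [1], which concerns the surrogate. Theorem 2 shows that no estimator has such a guarantee for the risk defined by the model.

## 4 Numerical Illustration

The table evaluates the proved exponents for Lipschitz $c$ and $m$. An entry $a$ means error $N^{-a}$ up to logarithms.

| Task | $K=2$ | $K=4$ | $K=7$ | $K=8$ | $K=12$ |
|---|---|---|---|---|---|
| Prescribed shift, unknown copula | $1/2$ | $1/2$ | $4/11$ | $4/12$ | $4/16$ |
| Worst shift, known copula | $1/3$ | $1/3$ | $1/3$ | $1/3$ | $1/3$ |
| Worst shift, unknown copula | $1/3$ | $1/3$ | $1/3$ | $4/13$ | $4/17$ |

Learning the copula leaves the worst-shift exponent unchanged for up to seven modalities. From the eighth onward, it determines the rate.

## 5 Conclusion

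The shared-copula risk has a one-dimensional rate for $K\le4s+3$. Beyond that threshold, taking the worst case costs one dimension in the exponent. A logarithmic gap remains, and Theorem 1 does not cover unknown marginals when $s<1/2$ and $K\le6$. The estimator uses the value of $s$, and we make no claim that it is computationally efficient.

## Appendix A: Technical Proofs

### Proof of Lemma 1

Let $I_0,\dots,I_{J-1}$ be the grid intervals, and put $e_{i,l}(t)=(Jt-i)^l\mathbf 1_{I_i}(t)$ for $0\le l\le d$. Associate with $T_k$ the matrix $A_k$ with entries

$$\int e_{j,l}(T_kt)\,e_{i,l'}(t)\,dt.$$

Its entrywise $\ell_1$ norm is at most $(d+1)^2$.

Since $T_k$ is monotone, the pairs $(i,j)$ carrying nonzero entries lie on a monotone lattice path with $2J-1$ sites. There are at most $4^J$ such paths. The attainable matrices thus lie in at most $4^J$ bounded balls of dimension at most $2J(d+1)^2$. By the volume bound, they have an $\eta$-net in $\ell_1$, made of attainable matrices, of size at most $4^J(C_d/\eta)^{2J(d+1)^2}$.

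The coefficients of $\varphi$ in the tensor basis are bounded by $C_d\|\varphi\|_\infty$, and likewise for $\psi$. In this basis, $B_T$ has matrix $\bigotimes_kA_k$. The entrywise $\ell_1$ norm is multiplicative under tensor products. Replacing the factors one at a time, with $\eta=1/(C_dN)$, proves the lemma. ∎

### Proof of Lemma 2

Let $z=\lfloor\log_2q\rfloor+1$. For every dyadic interval $I=[j2^l,(j+1)2^l)$ with $j\ge0$ and $0\le l<z$, draw an independent $\xi_I$ uniform on $[0,1/z]$. Set

$$X_i=\sum_I\xi_I\,|I\cap[0,i]|,\qquad \pi(i)=q+i+\lfloor X_i\rfloor.$$

Since $0\le X_{i+1}-X_i\le1$, the map $\pi$ is strictly increasing and has the required range.

The variables $\xi_I$ whose intervals start before $i$ determine $\pi(0),\dots,\pi(i)$. For $h\ge1$ with $i+h<q$, the interval $[i,i+h]$ contains one of our dyadic intervals of length at least $h/4$. Conditional on all the other variables, $X_{i+h}$ is uniform on an interval of length at least $h/(4z)$. Therefore

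$$\mathbb P\big(\pi(i+h)=\pi'(i+h)\mid\pi(0),\dots,\pi(i)\big)\le 4z/h.$$

The sum over $h$ is at most $\Gamma:=4z(1+\log q)$. By successive conditioning, the expected number of $k$-tuples $0<i_1<\dots<i_k$ of agreements is at most $\Gamma^k$. Expanding the product over $i$ gives

$$\mathbb E\prod_i\big(1+y\mathbf 1\{\pi(i)=\pi'(i)\}\big)\le\frac{1+y}{1-y\Gamma}\le2.\qquad∎$$

### Proof of Theorem 1

Put $n=N/\log N$. Let $D$ and $J_0$ be the largest powers of two not exceeding $n^{\gamma/s}$ and $n^{1/(2s+K)}$, respectively. With $\varepsilon=D^{-s}$, we have

$$\sqrt{D/n}\le\varepsilon,\qquad D^{(K+1)/4}/n\le\varepsilon,\qquad J_0\le D\le J_0^4.\tag{1}$$

Let $d=\lceil s\rceil$, and let $\Pi_J$ be the $L^2$ projection onto $\mathcal V_{J,d}$. All resolutions are powers of two, so these spaces are nested. The kernel $\Pi_J(v,x)$ is bounded by $CJ^K$ and vanishes unless $v$ and $x$ lie in the same cube. Thus $\Pi_J$ is uniformly bounded on $L^\infty$, and Taylor's theorem gives $\|\varphi-\Pi_J\varphi\|_\infty\le CJ^{-s}\|\varphi\|_{C^s}$.

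Write $a=mc$. Split the sample into five parts of size $N'=\lfloor N/5\rfloor$. "With high probability" means with probability at least $1-C/N$.

**Step 1: Estimated ranks.** Compute the empirical marginals $\hat F_k$ from part 1. For each other observation, set $V=(\hat F_k(Z^{(k)}))_k$. Conditional on part 1, define

$$\tilde a=\mathbb E[L\,\Pi_D(V,\cdot)],\qquad \tilde c=\mathbb E[\Pi_D(V,\cdot)].$$

We claim that with high probability

$$\|\tilde a-a\|_\infty+\|\tilde c-c\|_\infty\le C\varepsilon.\tag{2}$$

If the marginals are known, we take $V=U$ and (2) is immediate.

Otherwise $V=\hat E(U)$ almost surely, where $\hat E_k$ is the empirical distribution function of the $k$th true ranks in part 1. Let $\nu_k$ be the conditional law of $V_k$. With high probability,

$$\|\hat E_k-\mathrm{id}\|_\infty\le Cn^{-1/2},\qquad \big|\nu_k(I)-|I|\big|\le C(Dn)^{-1/2}\tag{3}$$

for all $k$ and all intervals $I\subset[0,1]$ with $|I|\le1/D$.

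The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, $\nu_k(I)$ is a sum of $j$ consecutive uniform spacings, where $\big|j-N'|I|\big|\le1$. Such a sum has the law of the $j$th uniform order statistic. By the binomial Bernstein inequality, it is within $C(\sqrt{j\log N}+\log N)/N$ of $j/N'$, except with probability $N^{-4}$. A union bound over the $O(N^2)$ blocks of spacings proves (3).

Let $\nu=\bigotimes_k\nu_k$, the image of Lebesgue measure under $\hat E$. By (3), each cube of side $1/D$ has $\nu$-mass at most $CD^{-K}$. In the formula

$$\tilde a(x)=\int a(u)\,\Pi_D(\hat E(u),x)\,du,$$

replacing $a(u)$ by $(\Pi_Da)(\hat E(u))$ therefore costs at most $C(n^{-\min(s,1)/2}+\varepsilon)$. This is $O(\varepsilon)$, because $\gamma\le\min(s,1)/2$ when $s\ge1/2$ or $K\ge7$.

What remains is $\int(\Pi_Da)(v)\Pi_D(v,x)\,d\nu(v)$. With Lebesgue measure in place of $\nu$, it would equal $\Pi_Da(x)$. Its integrand is supported on one cube. There it is a combination, with coefficients $O(D^K)$, of boundedly many products of the monomials $(Dv_k-i_k)^l$.

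Each monomial is monotone with values in $[0,1]$ on its interval. Integrating (3) over its level sets shows that its $\nu_k$-integral and its Lebesgue integral differ by at most $C(Dn)^{-1/2}$. Both are $O(1/D)$. The total difference is thus at most $C\sqrt{D/n}\le C\varepsilon$. The same argument applies to $c$, proving (2).

**Step 2: Pilots and increments.** Condition on part 1 satisfying (2). Every grid cube $Q$ at resolution $J\le D$ has $\mathbb P(V\in Q)=\int_Q\tilde c\le CJ^{-K}$. On $Q$, each polynomial coefficient of $L\Pi_J(V,\cdot)$ is bounded by $CJ^K\mathbf 1\{V\in Q\}$.

Apply Bernstein's inequality to these coefficients and take a union bound. With high probability, for all $J\le D$ and each remaining part, the sample mean of $L\Pi_J(V,\cdot)$ is within

$$C\big(\sqrt{J^K/n}+J^K/n\big)\tag{4}$$

of $\Pi_J\tilde a$ in supremum norm. The same holds for $\tilde c$, with $L$ replaced by $1$.

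Let $a^\circ,c^\circ$ be these means at resolution $J_0$ from part 2, and put $d^\circ=\Pi_{J_0}\big(1/\max(c^\circ,1/4)\big)$. With high probability, these three *pilots* are uniformly within $CJ_0^{-s}$ of $a$, $c$ and $1/c$. Condition on part 2 having this property.

Decompose $\tilde a-a^\circ$ into *increments*: the function $\Pi_{J_0}\tilde a-a^\circ$ at resolution $J_0$, and $(\Pi_J-\Pi_{J/2})\tilde a$ at resolutions $J_0<J\le D$. Do the same for $\tilde c-c^\circ$. An increment $h$ at resolution $J$ satisfies $\|h\|_\infty\le CJ^{-s}$.

We have $h=\mathbb E\zeta$, where $\zeta$ is $L\Pi_{J_0}(V,\cdot)-a^\circ$ or $L(\Pi_J-\Pi_{J/2})(V,\cdot)$, or the analogue for $c$. Moreover,

$$\|\zeta\|_1\le C,\qquad \operatorname{Var}\langle\zeta,\psi\rangle\le C\|\psi\|_2^2.\tag{5}$$

For the variance bound, the random part of $\langle\zeta,\psi\rangle$ is $L\psi'(V)$ or $\psi'(V)$, where $\psi'\in\mathcal V_{J,d}$ is an orthogonal projection of $\psi$. Then

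$$\mathbb E\psi'(V)^2\le C\sum_QJ^{-K}\sup_Q\psi'^2\le C\|\psi'\|_2^2.$$

Let $\hat h$ be the mean of $\zeta$ over any of parts 3–5, and put $\beta(J)=\max(1,J^K/n)$. By (4) and (5), with high probability all these estimates satisfy

$$\|\hat h\|_\infty\le C\beta(J),\qquad \|\hat h\|_2^2\le\|\hat h\|_\infty\|\hat h\|_1\le C\beta(J).\tag{6}$$

**Step 3: Expansion.** Define

$$\tilde m=\tilde a\,d^\circ\sum_{j=0}^3(1-d^\circ\tilde c)^j.$$

The geometric series, (1) and (2) give $\|\tilde m-m\|_\infty\le C(J_0^{-4s}+\varepsilon)\le C\varepsilon$. Hence $B_T(m,c)=B_T(\tilde m,\tilde c)+O(\varepsilon)$, uniformly in $T$.

Expand $B_T(\tilde m,\tilde c)$ in the differences $\tilde a-a^\circ$ and $\tilde c-c^\circ$. Terms containing at least four differences contribute $O(J_0^{-4s})=O(\varepsilon)$. Expand the other terms into increments.

This leaves $O(\log^3N)$ terms $\theta(T)=B_T(\varphi,\psi)$. In each, $\varphi$ and $\psi$ are bounded products of constants, pilots and a total of $p\le3$ increments. Label the increments $h_1,\dots,h_p$ so that their resolutions satisfy $J_1\ge\dots\ge J_p$, and set $J_l=1$ for $p<l\le3$.

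Terms with $p=0$ are known. Terms with $J_1J_2J_3>D$ are $O(\varepsilon)$, and we discard them. It suffices to estimate every other term within $C\varepsilon$, uniformly in $T$.

**Step 4: The estimator.** For a remaining term, $\varphi,\psi\in\mathcal V_{J_1,8d}$. Replace $T$ by its representative $T'\in\mathcal T_{J_1}$ from Lemma 1, at cost $C/N$. Let $w$ be the product density belonging to $T'$, and put

$$\lambda=\left(\frac{D}{J_1J_2J_3}\right)^s\in[1,1/\varepsilon].$$

Restrict the integral defining $\theta(T')$ to $\{u:w(T'u)\le\lambda\}$. Denote the resulting known multilinear form in the increments by $\Lambda(h_1,\dots,h_p)$.

The omitted set has measure $\int w\mathbf 1\{w>\lambda\}\le\lambda^{-1}\prod_k(1+\rho_k)$. The restriction therefore costs at most $C(J_1J_2J_3)^{-s}/\lambda=C\varepsilon$.

Estimate the term by $\Lambda(\hat h_1,\dots,\hat h_p)$, computing $\hat h_l$ from part $l+2$. Define $\hat R$ by adding the known and estimated terms, taking the supremum over $T$, and clipping to $[0,1]$.

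**Step 5: Uniform deviation.** For every function $\varphi$,

$$\int|\varphi(T'u)|\,\mathbf 1\{w(T'u)\le\lambda\}\,du\le\min\{\lambda\|\varphi\|_1,\ C\|\varphi\|_2\}.$$

Together with Cauchy–Schwarz, this gives, for arbitrary arguments and distinct $i,j$,

$$
\begin{aligned}
|\Lambda(\varphi_1,\dots,\varphi_p)|&\le C\|\varphi_i\|_2\prod_{l\ne i}\|\varphi_l\|_\infty,\\
|\Lambda(\varphi_1,\dots,\varphi_p)|&\le C\lambda\|\varphi_i\|_1\prod_{l\ne i}\|\varphi_l\|_\infty,\\
|\Lambda(\varphi_1,\dots,\varphi_p)|&\le C\lambda\|\varphi_i\|_2\|\varphi_j\|_2\prod_{l\ne i,j}\|\varphi_l\|_\infty.
\end{aligned}\tag{7}
$$

The estimation error is the sum over $l$ of

$$\Lambda(h_1,\dots,h_{l-1},\hat h_l-h_l,\hat h_{l+1},\dots,\hat h_p)=\langle\hat h_l-h_l,\psi_l\rangle,$$

where $\psi_l$ is independent of $\hat h_l$. Apply Bernstein's inequality conditionally, using (5), with failure probability $\exp(-C'J_1\log N)$. For large $C'$, a union bound covers all terms and their nets. With high probability, every summand is then bounded in absolute value by

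$$C\left(\|\psi_l\|_2\sqrt{J_1/n}+\|\psi_l\|_\infty J_1/n\right).\tag{8}$$

*Case $J_2^K\le n$.* By (6), all arguments other than the $l$th are bounded. Duality in (7) gives $\|\psi_l\|_2\le C$ and $\|\psi_l\|_\infty\le C/\varepsilon$. By (1), the bound (8) is at most $C\varepsilon$.

*Case $J_2^K>n$.* Here $D^{K/2}\ge J_2^K>n\ge D^{2s+1}$, so $(K+1)/4>s$. By (6) and (7), for every $l$,

$$\|\psi_l\|_2\le C\lambda\sqrt{J_2^K/n}\;\beta(J_3),\qquad \|\psi_l\|_\infty\le C\lambda\,(J_2^K/n)\,\beta(J_3).$$

So (8) is at most $C\lambda\beta(J_3)(x+x^2)$, where

$$x=\frac{\sqrt{J_1J_2^K}}{n}\le\frac{(J_1J_2)^{(K+1)/4}}{n}\le1.$$

Since $J_1J_2\le D/J_3$ and $(K+1)/4>s$,

$$\lambda x\le\frac{(D/J_3)^{(K+1)/4}}{n}\le\varepsilon J_3^{-(K+1)/4}.$$

Finally, $J_3^{3K/4}\le D^{K/4}\le n$ gives $\beta(J_3)\le J_3^{K/4}$. Thus (8) is again at most $C\varepsilon$.

Summing over terms gives $|\hat R-R|\le C\varepsilon\log^3N$ with high probability. Since the error is always at most $1$ and $\varepsilon\le2^sn^{-\gamma}$, the theorem follows. ∎

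### Proof of Theorem 2

We use the standard two-prior argument. Suppose $R\le t$ with probability $1-o(1)$ under a prior $\mu_0$, and $R\ge t+\Delta$ with probability $1-o(1)$ under a prior $\mu_1$. If the mixture laws of the data have $\chi^2$ divergence at most $1$, their total variation distance is at most $1/2$. Thresholding an estimator at $t+\Delta/2$ then shows that $\mathfrak M_N\ge\Delta/10$ for large $N$. It also suffices to bound the divergence for a Poisson$(2N)$ sample, which contains at least $N$ observations with probability $1-o(1)$.

Take $Z=U$, and let $L$ be Bernoulli with mean $m(U)$. Define

$$b(t)=(t(1-t))^{\lceil s\rceil+1}(1-2t)\,\mathbf 1_{[0,1]}(t),\qquad v=\int b^2>0.$$

Then $|b|\le1$ and $\int b=0$. At resolution $M$ we use amplitude $\delta=\kappa M^{-s}$, where $\kappa\le1/2$ is a small constant. The bumps below have disjoint interiors and vanish to high order at their boundaries. For small $\kappa$, each perturbation therefore has $C^s$ norm at most $1/2$, and all constructed laws lie in $\mathcal P_s$.

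**Step 1: The one-dimensional rate.** Let $M=\lceil N^{1/(2s+1)}\rceil$ and $c=1$. For a sign vector $\sigma$, put $b_\sigma(t)=\sum_{i=0}^{M-1}\sigma_ib(Mt-i)$. Under $\mu_0$, let $m=1/2$, so that $R=1/2$. Under $\mu_1$, draw independent uniform sign vectors $\sigma,\tau$ and let

$$m(u)=\tfrac12\big(1+\delta\,b_\sigma(u_1)b_\tau(u_2)\big).$$

With $\eta=\min(1,\sqrt{\rho_1},\sqrt{\rho_2})$, the densities $w_1=1+\eta b_\sigma$ and $w_2=1+\eta b_\tau$ are admissible. They give $R\ge\frac12+\frac12\delta\eta^2v^2$.

Let $A,A'$ be independent sums of $M$ uniform signs, and put $x=N\delta^2v^2/M\le1/4$. Then

$$1+\chi^2=\mathbb E\left(1+\frac{\delta^2v^2AA'}{M^2}\right)^N\le\mathbb Ee^{xAA'/M}\le\mathbb Ee^{x^2A^2/(2M)}\le(1-x^2)^{-1/2}\le2.$$

This proves the first term of $\Delta_N$. That term is the larger one when $K\le4s+3$, so assume from now on that $K>4s+3$.

**Step 2: A hidden alignment.** Let

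$$M=\big\lceil(N\log N)^{2/(4s+K+1)}\big\rceil,\qquad q=\lfloor\eta M\rfloor,$$

where $\eta<1/4$ is now a small constant depending on $\rho_1$. Index the grid cubes by $(i,j)$, with *row* $i\in\{0,\dots,M-1\}$ in the first coordinate and $j\in\{0,\dots,M-1\}^{K-1}$. Let $b_{ij}$ be the tensor product of $K$ copies of $b$, rescaled to cube $(i,j)$. Define

$$S_\sigma=\sum_{i<q}\sum_j\sigma_{ij}b_{ij},\qquad S_\tau=\sum_{q\le i<3q}\sum_j\tau_{ij}b_{ij},$$

$$c=1+\delta S_\sigma,\qquad m=\tfrac12(1+\delta S_\tau).$$

Since $K\ge2$ and $\int b=0$, the function $c$ is a copula density.

Under $\mu_0$, all signs are independent and uniform. Under $\mu_1$, draw $\tau$ in the same way, draw an independent $\pi$ from Lemma 2, and set $\sigma_{ij}=\tau_{\pi(i)j}$.

**Step 3: Separation of the risks.** For every $T$,

$$2B_T(m,c)=1+\delta B_T(S_\tau,1)+\delta^2B_T(S_\tau,S_\sigma).\tag{9}$$

For fixed $T$, the quantity $B_T(S_\tau,1)$ is a sum of independent signs with coefficients $\int b_{ij}w$. Their squares sum to at most $M^{-K}\int w^2\le CM^{-K}$. The functions $S_\sigma,S_\tau$ are piecewise polynomials bounded by $1$, so Lemma 1 applies. Hoeffding's inequality and a union bound give, under either prior and with probability $1-o(1)$,

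$$\sup_T|B_T(S_\tau,1)|\le C\sqrt{M^{1-K}\log N}+N^{-1}=o(\delta).\tag{10}$$

The last equality uses $(K-1)/2>s$.

Under $\mu_0$, condition on $\tau$. Then $B_T(S_\tau,S_\sigma)$ is a sum of at most $M^K$ independent signs with coefficients bounded by $M^{-K}$. The bound in (10) therefore holds for its supremum too. With $\mu_0$-probability $1-o(1)$, we obtain $2R\le1+o(\delta^2)$.

Under $\mu_1$, put $x=q/M$. Let $T_1$ translate the $i$th grid interval onto the $\pi(i)$th for every $i<q$, and map $[x,1]$ affinely onto $[3x,1]$. Let the other $T_k$ be the identity. The map $T_1$ is increasing, and for small $\eta$,

$$\int w_1^2=x+\frac{(1-x)^2}{1-3x}\le1+\rho_1.$$

For this admissible shift, $B_T(S_\tau,S_\sigma)=\int S_\sigma^2=xv^K$. Hence $2R\ge1+(\eta v^K-o(1))\delta^2$ with $\mu_1$-probability $1-o(1)$.

**Step 4: Indistinguishability.** Take a Poisson$(2N)$ sample. Given the signs, the data in different cubes are independent, and the law in a cube depends only on that cube's sign.

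Let $p_\pm$ be the two laws for a perturbed cube $(i,j)$, and set $t_{ij}=(p_+-p_-)/(p_++p_-)$. Under the null mixture these variables are independent and centered. If $\nu_\pm$ denote the two Poisson intensities, then

$$\mathbb E_0t_{ij}^2\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int(\sqrt{\nu_+}-\sqrt{\nu_-})^2\le CN\delta^2M^{-K}.$$

The middle inequality follows from the Poisson affinity formula $\int\sqrt{p_+p_-}=\exp\big(-\frac12\int(\sqrt{\nu_+}-\sqrt{\nu_-})^2\big)$.

Given $\pi$, the likelihood ratio of the alternative to the null mixture is

$$\mathcal L_\pi=\prod_{i<q}W_{i,\pi(i)},\qquad W_{i,i'}=\prod_j(1+t_{ij}t_{i'j}).$$

Integrating $W_{i,i'}$ over the data in either row gives $1$. Its second moment is the same for all pairs $i<q\le i'<3q$. Writing it as $1+y$, we have

$$1+y\le\exp(CN^2\delta^4M^{-K-1})\le\exp(C\kappa^4/\log^2N).\tag{11}$$

Consider the union of two matchings $\pi,\pi'$. Its components are common edges, paths, or alternating cycles of length at least four. Such cycles cannot occur. On a cycle, $\pi$ and $\pi'$ would be increasing bijections between the same two sets, and would therefore coincide.

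Each path contributes $1$ to $\mathbb E_0\mathcal L_\pi\mathcal L_{\pi'}$, by integrating out its endpoints successively. Each common edge contributes $1+y$. Thus, for independent $\pi,\pi'$,

$$1+\chi^2=\mathbb E\,(1+y)^{\#\{i:\ \pi(i)=\pi'(i)\}}.$$

For small $\kappa$, (11) gives $y\le1/(4\Gamma)$, and Lemma 2 gives $\chi^2\le1$. The risk gap in Step 3 has order $\delta^2\asymp(N\log N)^{-4s/(4s+K+1)}$, which completes the proof. ∎

### Proof of Corollary 1

Use the pair of priors above with the larger gap $\Delta\asymp\Delta_N$.

1. A valid upper confidence bound is at least $t+\Delta$ with probability at least $0.9-o(1)$ under the alternative mixture. The same event has probability at least $0.4-o(1)$ under the null mixture, where $R\le t$ with probability $1-o(1)$.
2. Give the competitor constant loss $t+\Delta/2$. Choosing a predictor is then a test between the priors. Its two error probabilities sum to at least $1/2-o(1)$, and an error costs at least $\Delta/2$ outside an event of probability $o(1)$.
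3. Repeat Step 1 of Theorem 2 with $M=N$ and $\delta=1/2$. The divergence bound still holds, and the gap is constant. ∎

### Proof of Proposition 1

**Part 1.** Step 1 of Theorem 2 uses $c=1$, so it supplies the lower bound.

For the upper bound, let $D$ be the largest power of two not exceeding $n^{1/(2s+1)}$, and put $\varepsilon=D^{-s}$. Then

$$B_T(m,c)=B_T\big(\Pi_Da\cdot\Pi_D(1/c),\ \Pi_Dc\big)+O(\varepsilon).$$

The only unknown factor is $h_1=\Pi_Da$. Apply Steps 4–5 of Theorem 1 with $p=1$, $J_1=D$, $\zeta=L\Pi_D(U,\cdot)$ and $\lambda=1/\varepsilon$. The truncation error and (8) are both $O(\varepsilon)$.

**Part 2.** Repeat the proof of Theorem 1 with $V=U$, taking $D$ to be the largest power of two not exceeding $n^{\min\{1/(2s),\,4/(4s+K)\}}$. Now $n^{-1/2}\le\varepsilon$, $D^{K/4}/n\le\varepsilon$ and $J_0\le D\le J_0^4$. No net is needed, so $1/n$ replaces $J_1/n$ in (8).

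The first case again gives $O(\varepsilon)$. In the second case, $D^{K/2}>n\ge D^{2s}$ implies $K>4s$. We then have

$$x=\frac{J_2^{K/2}}{n}\le\frac{(J_1J_2)^{K/4}}{n}\le1,\qquad \lambda x\le\varepsilon J_3^{-K/4},\qquad \beta(J_3)\le J_3^{K/4},$$

which proves the upper bound.

For the lower bound, constant functions $m$ give order $N^{-1/2}$. For the other term, use Steps 2–4 of Theorem 2 with the deterministic map $\pi(i)=q+i$. Choose $1/\eta$ to be an integer and $M\asymp N^{2/(4s+K)}$ to be a multiple of it. The shift $T$ in Step 3 is then independent of $N$.

For this $T$, the linear term in (9) vanishes, because $w$ is constant on every cube. The quantity $B_T(S_\tau,S_\sigma)$ tends to zero in probability under $\mu_0$ and equals $\eta v^K$ under $\mu_1$. Finally,

$$1+\chi^2=(1+y)^q\le\exp(CN^2\delta^4M^{-K})\le2$$

for small $\kappa$. The gap has order $\delta^2\asymp N^{-4s/(4s+K)}$. ∎
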